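# Compactness criteria and counterexamples for the converse ISS Lyapunov theorem in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a well-posed boundary control system can be exponentially input-to-state stable (ISS) without having a continuous ISS Lyapunov function. In a semilinear setting, we determine exactly for which linear parts this happens. Take an exponentially stable linear system on separable Hilbert spaces with an $\infty$-admissible input operator. Add finitely many scalar states and a nonlinearity that is locally Lipschitz and bounded on bounded sets. All ISS systems obtained in this way have a continuous ISS Lyapunov function if and only if the input map of the linear system is compact. They all have one that is Lipschitz on bounded sets if and only if the semigroup is compact for all positive times. If it is not, every $\alpha\in(0,1)$ occurs as the best Hölder exponent, on bounded sets, of an ISS Lyapunov function. The semilinear counterexamples have $C^\infty$ nonlinearities and at most two additional states.

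## 1. Introduction

Input-to-state stability (ISS), due to Sontag [1], describes in one estimate the decay of transients and the response to disturbances. It is now a standard notion for partial differential equations (PDEs) as well as for ordinary differential equations (ODEs) [2]. Since ISS is usually verified by means of a Lyapunov function, one needs to know when such a function exists and how regular it can be.

**Converse Lyapunov theory.** ISS ODEs with locally Lipschitz right-hand sides have smooth ISS Lyapunov functions [3]. For asymptotic stability in finite dimensions, no Lipschitz condition is needed [4, 5]. In infinite dimensions, continuous Lyapunov functions are obtained from continuity properties of the flow that hold uniformly over inputs or switching signals [6, 7, 8].

The most general result of this kind for ISS is due to Bachmann and Mironchenko [9, Theorem 4.4]. For abstract control systems they prove
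$$
\exists\text{ ISS Lyapunov function, Lipschitz on bounded sets}\ \Rightarrow\ \exists\text{ continuous ISS Lyapunov function}\ \Rightarrow\ \text{ISS}.
$$
They reverse both implications under a Lipschitz condition on the flow with respect to trajectory-dominated inputs. They verify this condition for linear systems with $\infty$-admissible input operators, and they propose nonlinear boundary control systems as a next case.

Without regularity of the flow, the available constructions give functions that are not known to be continuous in the state; see [9, Theorem 3.4] and, for output-to-state stability, [10]. Obstructions to Lyapunov characterizations of ISS have been studied for hybrid systems [11] and for discontinuous discrete-time systems [12]. We know of no published example of an ISS evolution equation with a continuous flow and no continuous ISS Lyapunov function.

**Contribution.** *We show that neither implication above can be reversed in general, even for smooth nonlinearities.* Section 3 gives an explicit quasilinear example with a scalar boundary input. It has a jointly continuous flow, is exponentially ISS, and has no continuous ISS Lyapunov function.

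*Our main result, Theorem 4.3, classifies the linear parts for which the converse theorem survives.* We fix an exponentially stable semigroup $T$ and an $\infty$-admissible input operator on separable Hilbert spaces. We then consider all ISS systems obtained by adding finitely many scalar states and a locally Lipschitz nonlinearity that is bounded on bounded sets. There are exactly three cases.

| Linear part | Example | ISS Lyapunov function |
|---|---|---|
| $T(t)$ compact for all $t>0$ | heat equation on an interval, Dirichlet input | always exists, Lipschitz on bounded sets |
| input map compact, some $T(t)$ with $t>0$ not compact | transport equation, finitely many distributed inputs | always exists, locally Lipschitz; there may be none that is uniformly continuous on bounded sets |
| input map not compact | transport equation, boundary input | there may be no continuous one |

*In the last two cases, we also determine the attainable moduli of continuity for a family of examples.* With a compact set $K\subset[0,2\pi]$ containing both endpoints, we associate a smooth system whose ISS estimate does not depend on $K$. This system has an ISS Lyapunov function with a given concave modulus $\omega$ on bounded sets if and only if $K$ has positive Hausdorff $\omega$-measure (Theorem 6.2).

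Section 5 proves the existence statements. Sections 6 and 7 contain the semilinear counterexamples.

**Notation:** We write $\mathbb R_+=[0,\infty)$ and use the comparison classes $\mathcal P,\mathcal K,\mathcal K_\infty,\mathcal{KL}$ as in [9]. Hilbert spaces are real, and $\mathbb R^2$ is identified with $\mathbb C$. Weak and weak* convergence are denoted by $\rightharpoonup$ and $\rightharpoonup^*$. The Lebesgue measure of $I\subset\mathbb R$ is $|I|$.

## 2. Control systems and ISS Lyapunov functions

We consider continuous control systems in the sense of [9, Section 2], with state space $Y$ and input space $\mathcal U=L^\infty(\mathbb R_+,U)$. Thus the flow $\phi(t,y,u)$ is continuous in $t$ and has the identity, causality and cocycle properties. All inputs in $\mathcal U$ are admissible.

**Definition 2.1.** A forward complete system is *ISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that
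$$
\|\phi(t,y,u)\|\le\beta(\|y\|,t)+\gamma(\|u\|),\qquad t\ge0,\ y\in Y,\ u\in\mathcal U .
$$
It is *exponentially ISS* if one can take $\beta(s,t)=Cse^{-bt}$ and $\gamma(r)=Cr$ with $C,b>0$.

**Definition 2.2.** A continuous map $V:Y\to\mathbb R_+$ is an *ISS Lyapunov function* if there are $\alpha_1,\alpha_2,\chi\in\mathcal K_\infty$ and $\psi\in\mathcal P$ such that, for all $y$ and $u$,
$$
\alpha_1(\|y\|)\le V(y)\le\alpha_2(\|y\|),\qquad V(y)\ge\chi(\|u\|)\ \Rightarrow\ \dot V_u(y)\le-\psi(V(y)).
$$
Here $\dot V_u(y)=\limsup_{t\searrow0}\frac1t\big(V(\phi(t,y,u))-V(y)\big)$.

The continuous function $t\mapsto V(\phi(t,y,u))$ has a nonpositive Dini derivative wherever it exceeds $\chi(\|u\|)$. Hence
$$
V(\phi(t,y,u))\le\max\{V(y),\chi(\|u\|)\}. \tag{1}
$$

The following obstruction is a prolongation argument in the spirit of [13].

**Lemma 2.3.** *Consider a continuous control system on $Y=X\times\mathbb R^m$ with states $(x,z)$. Let $r>0$, and let $\Omega\subset\{|z|\ge1\}$ be nonempty. Assume that for all $(x,z)\in\Omega$ and $\delta>0$ there is $(x',z')\in\Omega$ such that*

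*(i) $|z'|\ge2|z|$;*

*(ii) $(x',z')$ is a limit of states reachable from the $\delta$-ball around $(x,z)$ with inputs of norm at most $r$.*

*Then the system has no continuous ISS Lyapunov function.*

*Proof.* Let $V$ be such a function and pick $y_0\in\Omega$. Given $y_{k-1}\in\Omega$, choose $\delta$ so that $V\le V(y_{k-1})+2^{-k}$ on the $\delta$-ball around $y_{k-1}$. Let $y_k$ be the point provided by the assumption. By (1) and continuity,
$$
V(y_k)\le\max\{V(y_{k-1})+2^{-k},\chi(r)\}.
$$
So $V(y_k)$ is bounded, whereas $\|y_k\|\ge2^k$. This contradicts the lower bound on $V$. ∎

## 3. A quasilinear boundary control system

Let $Y=L^2(0,1)^3\times\mathbb R$ and $U=\mathbb R$. Consider
$$
\begin{aligned}
&\partial_tv+\partial_\xi v=0, && v(t,0)=0,\\
&\partial_tw_0+\partial_\xi w_0=0, && w_0(t,0)=u(t),\\
&\partial_tw_1+\big(1+\tanh\|v\|_{L^2}^2\big)\partial_\xi w_1=0, && w_1(t,0)=u(t),\\
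&\dot z=\big(6\tanh\|w_1-w_0\|_{L^2}^2-1\big)z .
\end{aligned} \tag{2}
$$

The equations are solved one after another along characteristics. Put $\lambda(t)=1+\tanh\|v(t)\|^2\in[1,2)$ and $\Lambda(t)=\int_0^t\lambda$. Then
$$
w_1(t,\xi)=\begin{cases}w_1(0,\xi-\Lambda(t)),&\xi>\Lambda(t),\\ u\big(\Lambda^{-1}(\Lambda(t)-\xi)\big),&\xi<\Lambda(t).\end{cases}
$$
Compositions with uniformly bi-Lipschitz maps are uniformly bounded operators on $L^2$. By density of continuous functions, they converge strongly when the maps converge uniformly. It follows that the flow is continuous on $\mathbb R_+\times Y\times\mathcal U$.

**Proposition 3.1.** *System (2) is exponentially ISS and has no continuous ISS Lyapunov function.*

*Proof. Step 1: ISS.* We have $\|v(t)\|\le\|v(0)\|$ and $\|w_j(t)\|\le\|w_j(0)\|+\|u\|$ for all $t$. For $t\ge1$, we have $v(t)=0$ and $\|w_j(t)\|\le\|u\|$. Thus $\lambda=1$ on $[1,\infty)$, and $w_1(t)=w_0(t)$ for $t\ge2$. This gives $|z(t)|\le e^{12-t}|z(0)|$.

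*Step 2: Application of Lemma 2.3.* Let $\Omega=\{(0,0,0,z):z\ge1\}$. Start from $(\varepsilon,0,0,z)$, where $\varepsilon>0$ stands for a constant function. Apply the input $u_n(t)=\sqrt2\sin nt$ on $[0,1]$, extended by zero. The state at time $2$ has the form $(0,0,0,z_n)$.

Fix $t\in(0,1)$ and note that $\lambda>1$ on $[0,t]$. For $\xi\in(0,t)$, we have $w_j(t,\xi)=\sqrt2\sin n\varphi_j(\xi)$, where
$$
\varphi_0(\xi)=t-\xi,\qquad \varphi_1(\xi)=\Lambda^{-1}(\Lambda(t)-\xi).
$$
Here $\varphi_0'=-1$ and $\varphi_1'\in(-1,-\frac12)$. So $\varphi_0$, $\varphi_1$ and $\varphi_1\pm\varphi_0$ have nonvanishing derivatives. The Riemann–Lebesgue lemma yields $\int_0^t(w_1-w_0)^2d\xi\to2t$ as $n\to\infty$. By Fatou's lemma,
$$
\liminf_{n\to\infty}\ln\frac{z_n}{z}\ge-2+6\int_0^1\tanh(2t)\,dt=-2+3\ln\cosh2>1 .
$$
Hence $z_n\ge2z$ for large $n$, however small $\varepsilon$ is. Lemma 2.3 applies with $r=\sqrt2$. ∎

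**Remark 3.2.** It is well known that a small change of speed dephases a wave of high frequency. This mechanism is used to disprove uniform continuity of flow maps; see, e.g., [14]. In (2), the input supplies the high frequency. A trajectory can exploit this only during the first two time units, but an arbitrarily small perturbation of $v$ makes it possible again.

## 4. Semilinear systems with unbounded input operators

### 4.1. Setting and main result

The following assumption is in force for the rest of the paper.

**Assumption 4.1.** $X$ and $U$ are separable Hilbert spaces, and $A$ generates an exponentially stable $C_0$-semigroup $T$ on $X$. The operator $B\in L(U,X_{-1})$ is $\infty$-admissible, that is, the *input maps*
$$
\Phi_tu=\int_0^tT_{-1}(t-s)Bu(s)\,ds
$$
take $\mathcal U$ into $X$.

By [15, Lemma 2.9], there are $M\ge1$, $\nu\in(0,1]$ and $h>0$ such that $\|T(t)\|\le Me^{-\nu t}$ and $\|\Phi_t\|\le h$ for all $t\geq 0$. By [16, Corollary 1.2 and Remark 2.2(b)], the map $t\mapsto\Phi_tu$ is continuous for every $u\in\mathcal U$, and
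$$
\|\Phi_t\|\to0\quad\text{as }t\searrow0. \tag{3}
$$
We call $t\mapsto T(t)x+\Phi_tu$ a *linear trajectory*.

**Definition 4.2.** A *semilinear extension* of $(A,B)$ is a system
$$
\dot x=Ax+f_1(x,z)+Bu,\qquad\dot z=f_2(x,z)
$$
on $Y=X\times\mathbb R^m$, $m\ge0$, where $f=(f_1,f_2):Y\to Y$ is locally Lipschitz and bounded on bounded sets. It is a *smooth cascade* if $f_1=0$ and $f_2$ is $C^\infty$ in the Fréchet sense.

With $S(t)=\operatorname{diag}(T(t),I)$, mild solutions are defined by
$$
y(t)=S(t)y(0)+(\Phi_tu,0)+\int_0^tS(t-s)f(y(s))\,ds. \tag{4}
$$
The usual contraction argument gives unique maximal solutions. By (4), a solution that is bounded on a finite interval has a limit at its right end and can be continued. So a semilinear extension is a continuous control system with the boundedness-implies-continuation property required in [9].

**Theorem 4.3 (Compactness criteria).** *Let Assumption 4.1 hold.*

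*(a) The following statements are equivalent:*

- *(i) $\Phi_1:\mathcal U\to X$ is compact.*
- *(ii) Every ISS semilinear extension of $(A,B)$ has a locally Lipschitz ISS Lyapunov function.*
- *(iii) Every exponentially ISS smooth cascade with $m\le2$ has a continuous ISS Lyapunov function.*

*(b) The following statements are equivalent:*

- *(i) $T(t)$ is compact for all $t>0$.*
- *(ii) Every ISS semilinear extension of $(A,B)$ has an ISS Lyapunov function that is Lipschitz on bounded sets.*
- *(iii) Every exponentially ISS smooth cascade with $m=2$ has an ISS Lyapunov function that is uniformly continuous on bounded sets.*

*Proof.* In both parts, (i)⇒(ii) is Proposition 5.2 and (ii)⇒(iii) is clear. The implication (iii)⇒(i) follows from Theorem 7.1 in part (a), and from Theorem 6.2(ii) with $K=\{0,2\pi\}$ in part (b). ∎

**Remark 4.4.** If $B\in L(U,X)$ has finite rank, then $\Phi_1$ is compact. Indeed, it maps the unit ball into the closed convex hull of the relatively compact set $\{T(s)Bv:0\le s\le1,\ \|v\|\le1\}$. For the transport equation on $(0,1)$ with boundary input, $\Phi_1u=u(1-\cdot)$, and this map is not compact. Neither is $\Phi_1$ compact for $\dot x=-x+u$ with $\dim X=\infty$. Hence, in the converse theorem for bounded input operators [7], [9, Section 6], Lipschitz continuity on bounded sets cannot be replaced by smoothness together with boundedness on bounded sets.

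### 4.2. Two auxiliary lemmas

Since $\mathcal U=L^1(\mathbb R_+,U)^*$ has a separable predual, bounded sequences in $\mathcal U$ have weak* convergent subsequences.

**Lemma 4.5.**

*(i) If $x_n\rightharpoonup x$, $u_n\rightharpoonup^*u$ and $t_n\to t$, then $T(t_n)x_n+\Phi_{t_n}u_n\rightharpoonup T(t)x+\Phi_tu$.*

*(ii) If $\Phi_t$ is compact for one $t>0$, then it is compact for all $t>0$. In this case, $u_n\rightharpoonup^*u$ implies $\Phi_tu_n\to\Phi_tu$ uniformly on compact intervals. This applies, in particular, if $T(t)$ is compact for all $t>0$.*

*(iii) Let $x_n(\cdot)$ be linear trajectories with uniformly bounded inputs, and let $\inf_n\|x_n(t_*)\|>0$ for some $t_*>0$. Then $\inf_n\inf_{t\in I}\|x_n(t)\|>0$ for some interval $I=[t_*-s,t_*]$ with $0<s<t_*$.*

*(iv) If $\Phi_1$ is not compact, then for each $t_*>0$ there are such an interval $I$ and inputs $u_n\rightharpoonup^*0$ with $\|\Phi_tu_n\|\ge1$ for all $n$ and all $t\in I$.*

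*Proof.* (i). The sequence is bounded, so it suffices to test with $\xi\in D(A^*)$. We have
$$
\langle T(t)x+\Phi_tu,\xi\rangle=\langle x,T^*(t)\xi\rangle+\int_0^t\langle u(s),B^*T^*(t-s)\xi\rangle\,ds .
$$
The claim follows because $T^*(\cdot)\xi$ and $B^*T^*(\cdot)\xi$ are continuous.

(ii). The identity
$$
\Phi_{t+s}u=T(s)\Phi_tu+\Phi_su(t+\cdot)
$$
shows that compactness of $\Phi_s$ implies compactness of $\Phi_{ks}$ for $k\in\mathbb N$. For $t\le\tau$, delaying the input shows that the image of the unit ball under $\Phi_t$ lies in its image under $\Phi_\tau$. This proves the first claim and, together with (i), the second. If $T(s)$ is compact for all $s>0$, then the identity and (3) exhibit $\Phi_1$ as the norm limit of the compact operators $T(s)\Phi_{1-s}$.

(iii). Combine (3) with $\|x_n(t_*)\|\le M\|x_n(t)\|+\|\Phi_{t_*-t}\|\,\|u_n\|$.

(iv). By (ii), there is a bounded sequence $(u_n)$ such that $(\Phi_{t_*}u_n)$ has no convergent subsequence. Pass to a weak* convergent subsequence, subtract its limit, and discard finitely many terms. Then apply (iii) and rescale. ∎

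Exponential stability was not used in this proof.

**Lemma 4.6.** *Consider a forward complete semilinear extension, a compact set $E\subset Y$ and $\tau>0$. There are $\delta,L>0$ with the following property. If $\phi([0,\tau],y,u)\subset E$ and*
$$
\|y_i-y\|+\sup_{t\le\tau}\|\Phi_t(u_i-u)\|<\delta,\qquad i=1,2,
$$
*then*
$$
\sup_{t\le\tau}\|\phi(t,y_1,u_1)-\phi(t,y_2,u_2)\|\le L\Big(\|y_1-y_2\|+\sup_{t\le\tau}\|\Phi_t(u_1-u_2)\|\Big).
$$

*Proof.* As $E$ is compact, $f$ has a Lipschitz constant $L_f$ on the $\varrho$-neighborhood of $E$ for some $\varrho>0$. Put $L=Me^{ML_f\tau}$ and $\delta=\varrho/L$. Gronwall's inequality applied to (4) shows first that both trajectories stay in this neighborhood, and then gives the estimate. ∎

In particular, $\phi(t,\cdot,\cdot)$ is locally Lipschitz on $Y\times\mathcal U$ for all counterexamples in Sections 6 and 7.

## 5. Converse ISS Lyapunov theorems under compactness

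In this section, we fix an ISS semilinear extension with functions $\beta,\gamma$ as in Definition 2.1.

An *$r$-chain from $y$* is a right-continuous path $p:[0,t]\to Y$ with finitely many jumps, which follows the flow between the jumps, driven by an input of norm at most $r$. We set $p(0-)=y$ and allow jumps at the times $0$ and $t$. The *cost* of $p$ is
$$
|p|=\sum_s\|p(s)-p(s-)\|.
$$

**Lemma 5.1.** *Let $T(t)$ be compact for all $t>0$, and let $R,r,\tau,\varepsilon>0$. There is $\delta>0$ with the following property. If $\|y\|\le R$ and $p$ is an $r$-chain from $y$ with input $u$, duration at most $\tau$ and cost at most $\delta$, then $\|p(s)-\phi(s,y,u)\|\le\varepsilon$ for all $s$.*

*Proof.* Otherwise there are chains $p_n$ from $y_n$, with inputs $u_n$ and $|p_n|\to0$, that violate the estimate. Let $\phi_n=\phi(\cdot,y_n,u_n)$, and let $t_n$ be the infimum of the times at which $\|p_n-\phi_n\|>\varepsilon$. By ISS, $\phi_n$ and $p_n$ are uniformly bounded on $[0,t_n)$.

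The chain $p_n$ satisfies (4), with initial value $y_n$, up to an error of norm at most $M|p_n|$. By right continuity,
$$
\varepsilon\le\|p_n(t_n)-\phi_n(t_n)\|\le M|p_n|+M\int_0^{t_n}\|f(p_n(s))-f(\phi_n(s))\|\,ds. \tag{5}
$$
Along a subsequence, $t_n\to t_\infty$, $y_n\rightharpoonup y$, $u_n\rightharpoonup^*u$, and $1_{[0,t_n)}f(p_n)\rightharpoonup^*g$ in $L^\infty(\mathbb R_+,Y)$.

The operators $S(s)$, $s>0$, are compact. Lemma 4.5(ii) applies to $(A,B)$, and also to the semigroup $S$ with the identity as input operator. Hence, for $s\in(0,t_\infty)$, the sequence $p_n(s)$ converges in norm to
$$
p(s)=S(s)y+(\Phi_su,0)+\int_0^sS(s-s')g(s')\,ds' .
$$
By continuity of $f$, we have $g=f(p)$ a.e. on $(0,t_\infty)$. Uniqueness of mild solutions gives $p=\phi(\cdot,y,u)$ on this interval.

The same argument shows, along a further subsequence, that $\phi_n(s)\to\phi(s,y,u)$ for $s\in(0,t_\infty)$. By dominated convergence, the right-hand side of (5) tends to zero. This is a contradiction. ∎

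**Proposition 5.2.**

*(a) If $\Phi_1$ is compact, then the extension has a locally Lipschitz ISS Lyapunov function.*

*(b) If $T(t)$ is compact for all $t>0$, then it has one that is Lipschitz on bounded sets.*

*Proof. Step 1: Building blocks.* Let $\sigma=\beta(\cdot,0)$, so that $\sigma\ge\mathrm{id}$. For $k\in\mathbb Z$, put
$$
a_k=2^k,\qquad\varepsilon_k=\tfrac13\sigma^{-1}(a_k/4),\qquad r_k=\gamma^{-1}(\varepsilon_k),\qquad b_k=\sigma(3a_k)+a_k .
$$
Choose $\tau_k>0$ with $\beta(3a_k,\tau_k)\le\varepsilon_k$. Take Lipschitz functions $g_k,G_k:Y\to[0,1]$ such that

- $g_k(y)=1$ for $a_k\le\|y\|\le2a_k$, and $g_k(y)=0$ unless $a_k/2<\|y\|<3a_k$;
- $G_k(y)=0$ for $\|y\|\le b_k$, and $G_k(y)=1$ for $\|y\|\ge2b_k$.

In case (a), we admit only $r_k$-chains without jumps, and we put $\delta_k=L_k=0$. In case (b), we admit all $r_k$-chains. We then take $\delta_k$ from Lemma 5.1 with $(R,r,\tau,\varepsilon)=(3a_k,r_k,\tau_k,\varepsilon_k)$, and we put $L_k=4\tau_k/\delta_k$. Define
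$$
Q_k(y)=\sup_p\Big\{\int_0^tg_k(p(s))\,ds+2\tau_kG_k(p(t))-L_k|p|\Big\},\qquad W_k=\min\Big\{1,\frac{Q_k}{2\tau_k}\Big\},
$$
where $p:[0,t]\to Y$ runs through the admitted chains from $y$, of any duration $t\ge0$. The trivial chain gives $Q_k\ge2\tau_kG_k\geq 0$.

*Step 2: Bounds.* Let $p$ be an admitted chain from $y$ with $|p|\le\delta_k$ and $\|y\|\le3a_k$. Then
$$
\|p(s)\|\le\beta(\|y\|,s)+2\varepsilon_k,\qquad s\le\tau_k .
$$
Hence $\|p\|\le b_k$ on $[0,\tau_k]$ and $\|p(\tau_k)\|\le3\varepsilon_k$. If $\|y\|\le3\varepsilon_k$, then $\|p\|\le a_k/2$ on $[0,\tau_k]$. Iterating over intervals of length $\tau_k$, we obtain $\|p(s)\|\le a_k/2$ for all $s\ge\tau_k$, and for all $s\ge0$ if $\|y\|\le3\varepsilon_k$.

Now consider an admitted chain of cost at most $\delta_k$ from an arbitrary point. If $g_k(p(s))>0$, then the preceding paragraph, applied from time $s$, shows that $g_k(p)$ vanishes from time $s+\tau_k$ on. Thus $\int g_k(p)\le\tau_k$.

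In case (b), let $|p|>\delta_k$. Cut $p$ at each jump that raises the cost accumulated since the previous cut above $\delta_k$. This gives at most $1+|p|/\delta_k$ pieces, and each has cost at most $\delta_k$ once the jumps at the cuts are omitted. The expression in the supremum is therefore at most
$$
\tau_k(1+|p|/\delta_k)+2\tau_k-4\tau_k|p|/\delta_k<0 .
$$
So such chains can be ignored. In both cases, $Q_k\le3\tau_k$ and
$$
W_k(y)=0\ \text{ if }\|y\|\le3\varepsilon_k,\qquad W_k(y)\le\tfrac12\ \text{ if }\|y\|\le3a_k,\qquad W_k(y)=1\ \text{ if }\|y\|\ge2b_k. \tag{6}
$$

*Step 3: Regularity.* In case (b), a chain from $y$ is also a chain from $y'$, and its cost changes by at most $\|y-y'\|$. Hence $Q_k$ is globally Lipschitz.

In case (a), fix $y_0\in Y$ and choose $\tau$ with $\beta(\|y_0\|+1,\tau)\le\varepsilon_k$. For $\|y-y_0\|<1$, both $g_k$ and $G_k$ vanish along admitted trajectories from time $\tau$ on. So the supremum can be restricted to $t\le\tau$.

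We claim that
$$
E=\{\phi(t,y_0,u):t\le\tau,\ \|u\|\le r_k\}
$$
is compact. Indeed, let $t_n\to t$ and $u_n\rightharpoonup^*u$. Lemma 4.5(ii) and Lemma 4.6, applied to the compact set $\phi([0,\tau],y_0,u)$, give $\phi(t_n,y_0,u_n)\to\phi(t,y_0,u)$.

Lemma 4.6, now applied to $E$, shows that $\phi(t,\cdot,u)$ is Lipschitz on a fixed ball around $y_0$, uniformly in $t\le\tau$ and $\|u\|\le r_k$. Thus $Q_k$ is locally Lipschitz.

If $k$ is sufficiently negative, all admitted trajectories from $\{\|y\|\le3b_k\}$ stay in a ball around zero on which $f$ is Lipschitz. Restricting $t$ as above and using Gronwall's inequality, we see that $W_k$ is Lipschitz on $\{\|y\|\le3b_k\}$. By (6), it is then globally Lipschitz.

*Step 4: Construction of $V$.* Choose $k_0\le0$ such that $W_k$ is globally Lipschitz for all $k<k_0$. Put $c_k=2^k/(1+\operatorname{Lip}W_k)$ for $k<k_0$, put $c_k=1$ for $k\ge k_0$, and define
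$$
V=\sum_{k\in\mathbb Z}c_kW_k .
$$
On a bounded set, only finitely many terms with $k\ge k_0$ are nonzero. So $V$ has the asserted regularity. By (6),
$$
\sum_{k:\,2b_k\le\|y\|}c_k\le V(y)\le\sum_{k:\,3\varepsilon_k<\|y\|}c_k .
$$
Both bounds are nondecreasing in $\|y\|$, and they are positive and finite for $y\ne0$. They tend to $0$ as $y\to0$ and to $\infty$ as $\|y\|\to\infty$. This yields $\alpha_1$ and $\alpha_2$.

*Step 5: Decay.* Placing a piece of trajectory in front of a chain gives
$$
Q_k(\phi(t,y,u))\le Q_k(y)-\int_0^tg_k(\phi(s,y,u))\,ds\qquad\text{if }\|u\|\le r_k. \tag{7}
$$
Choose $\eta\in\mathcal K_\infty$ with $\eta(2b_k)=r_k$ for all $k$, and let $\chi=\alpha_2\circ\eta^{-1}$. Suppose that $V(y)\ge\chi(\|u\|)$, so that $\|u\|\le\eta(\|y\|)$.

For each $k$, either $\|y\|\ge2b_k$ and $W_k(y)=1$, or $\|u\|\le r_k$ and (7) holds. In both cases, $W_k(\phi(t,y,u))\le W_k(y)$ for all $t$. If $y\ne0$, take the index $k$ with $a_k\le\|y\|<2a_k$. Then (6) and (7) give
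$$
\dot V_u(y)\le-\frac{c_k}{2\tau_k}.
$$
Only finitely many such indices occur while $V(y)$ ranges over a compact subset of $(0,\infty)$. Hence $\dot V_u(y)\le-\psi(V(y))$ for a suitable $\psi\in\mathcal P$. If $y=0$, then $u=0$, and ISS gives $\dot V_u(0)=0$. ∎

**Remark 5.3.** Case (b) uses local Lipschitz continuity only to ensure well-posedness. It remains valid for every continuous $f$ that is bounded on bounded sets, provided mild solutions exist and are unique. For compact semigroups, this is a counterpart of Kurzweil's theorem [4] for systems with boundary inputs.

**Remark 5.4 (Historical remarks).** The compactness of reachable sets in Step 3 follows the pattern of [17]. Chains with a small sum of jumps were introduced by Easton [18]. They were used to construct Lipschitz Lyapunov functions on compact metric spaces by Fathi and Pageault [19], and for flows in [20].

## 6. Optimal moduli of continuity for noncompact semigroups

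### 6.1. A smooth function that detects loss of compactness

In this section and the next, $X$ is infinite-dimensional. Fix an orthonormal basis of $X$. Let $P_k$ be the orthogonal projection onto the orthogonal complement of its first $k$ vectors, and define
$$
N_1(x)=1+\sum_{k\ge1}\|P_kx\|^{2k},\qquad N(x)=\sum_{k\ge1}\big(N_1(x)\|P_kx\|^2\big)^k .
$$
Series like $N_1$ are classical examples of entire functions that are unbounded on bounded sets [21]. Nesting two of them makes $N$ sensitive to small oscillations at points where $N_1$ is large.

**Lemma 6.1.** *The functions $N_1$ and $N$ are $C^\infty$ on $X$. Let $x_n\rightharpoonup x$, and let $\|x_n-x\|\ge\varepsilon$ for all $n$.*

*(i) If $\varepsilon\ge1$, then $N_1(x_n)\to\infty$.*

*(ii) If $\varepsilon^2N_1(x)\ge1$, then $N(x_n)\to\infty$. In particular, this holds for $\varepsilon\ge1$.*

*Proof.* Fix $x_0\in X$. Since $P_kx_0\to0$, we have $\|P_kx\|^2\le\frac12$ on a neighborhood of $x_0$ for all large $k$. There, the $j$th derivative of the $k$th term of $N_1$ is $O(k^j2^{-k})$. So $N_1$ is $C^\infty$. The same argument applies to $N$, since $N_1(x)\|P_kx\|^2\le\frac12$ near $x_0$ for large $k$.

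Because $I-P_k$ has finite rank,
$$
\|P_kx_n\|^2=\|P_kx\|^2+\|x_n-x\|^2+o(1)\qquad(n\to\infty).
$$
Fatou's lemma gives (i), and also $\liminf N_1(x_n)\ge N_1(x)$. A second application gives $\liminf N(x_n)\ge\sum_k(\varepsilon^2N_1(x))^k$, which proves (ii). ∎

### 6.2. Systems indexed by compact sets

Let $K\subset[0,2\pi]$ be a compact set containing $0$ and $2\pi$. Choose

- a $2\pi$-periodic $C^\infty$ function $d\ge0$ with zero set $K+2\pi\mathbb Z$;
- a $C^\infty$ function $\kappa\ge0$ that vanishes near $0$ and satisfies $\kappa(\rho)=\rho$ for $\rho\ge1$.

Consider the following smooth cascade on $X\times\mathbb C$:
$$
\Sigma_K:\qquad\dot x=Ax+Bu,\qquad\dot z=-z+(1+i)\,\kappa(|z|)\tanh\big(d(\arg z)N(x)\big)\,z .
$$
In polar coordinates $z=\rho e^{i\theta}$, we have
$$
\dot\theta=\kappa(\rho)\tanh\big(d(\theta)N(x)\big)\ge0,\qquad\rho(t)=\rho(0)\,e^{\theta(t)-\theta(0)-t}. \tag{8}
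$$
On the rays $\arg z\in K$, the solutions are $z(t)=e^{-t}z(0)$. By uniqueness for the $z$-equation, no other solution meets these rays. Hence $\theta$ is either constant or remains in one component of the complement of $K+2\pi\mathbb Z$. Therefore
$$
|z(t)|\le e^{2\pi-t}|z(0)| .
$$
Thus $\Sigma_K$ is exponentially ISS, with an estimate that does not depend on $K$.

Let $\omega\in\mathcal K_\infty$ be concave. We call $V$ *$\omega$-continuous on bounded sets* if for every $R>0$ there is $L_R$ such that
$$
|V(y)-V(y')|\le L_R\,\omega(\|y-y'\|),\qquad\|y\|,\|y'\|\le R .
$$
For $E\subset\mathbb R$, let $H^\omega(E)$ be the infimum of $\sum_j\omega(|I_j|)$ over all countable covers of $E$ by open intervals $I_j$. This Hausdorff content is positive exactly when the Hausdorff $\omega$-measure of $E$ is positive.

**Theorem 6.2 (Attainable moduli of continuity).** *Let Assumption 4.1 hold, and let $T(t_0)$ be noncompact for some $t_0>0$.*

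*(i) For concave $\omega\in\mathcal K_\infty$, the system $\Sigma_K$ has an ISS Lyapunov function that is $\omega$-continuous on bounded sets if and only if $H^\omega(K)>0$.*

*(ii) It has an ISS Lyapunov function that is uniformly continuous on bounded sets if and only if $K$ is uncountable.*

*Proof. Step 1: Sufficiency in (i).* For $\theta\in[0,2\pi]$, put
$$
F(\theta)=H^\omega(K\cap[0,\theta])/H^\omega(K).
$$
Then $F(0)=0$, $F(2\pi)=1$, and $F$ is constant on each component of $[0,2\pi]\setminus K$. By subadditivity of $H^\omega$,
$$
0\le F(\theta')-F(\theta)\le\omega(\theta'-\theta)/H^\omega(K),\qquad\theta\le\theta'.
$$
So $\Gamma(e^{i\theta})=e^{2\pi F(\theta)-\theta}$ is a well-defined function on the unit circle. It takes values in $[e^{-2\pi},e^{2\pi}]$ and has modulus of continuity $C\omega$ for some $C>0$.

Define $V_1(z)=|z|\,\Gamma(z/|z|)$ and $V_1(0)=0$. Since $F(\theta(t))$ is constant along trajectories, (8) gives
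$$
V_1(z(t))=e^{-t}V_1(z(0))
$$
for every input. Let $R\ge2$ and $0<|z'|\le|z|\le R$. By concavity, $\rho\mapsto\rho\,\omega(s/\rho)$ is nondecreasing. Hence
$$
|V_1(z)-V_1(z')|\le e^{2\pi}|z-z'|+C|z|\,\omega\Big(\frac{2|z-z'|}{|z|}\Big)\le e^{2\pi}|z-z'|+CR\,\omega(|z-z'|).
$$
As $s/\omega(s)$ is bounded on bounded intervals, $V_1$ is $\omega$-continuous on bounded sets.

By [9, Theorem 5.1], the linear ISS system $(A,B)$ has an ISS Lyapunov function $V_0$ that is Lipschitz on bounded sets. Let $\chi_0$ and $\psi_0$ be its gain and decay rate, and put $V(x,z)=\max\{V_0(x),V_1(z)\}$. Only the terms that attain the maximum affect its Dini derivative. So $V$ is an ISS Lyapunov function with gain $\chi_0$ and decay rate $\min\{\psi_0,\mathrm{id}\}$. It is $\omega$-continuous on bounded sets.

*Step 2: Necessity in (i).* Let $H^\omega(K)=0$, and suppose that $V$ is an ISS Lyapunov function that is $\omega$-continuous on bounded sets. We use only the input $u=0$.

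Choose $x_n\rightharpoonup0$ with $\|T(t_0)x_n\|\ge M$. Then $\|T(t)x_n\|\ge1$ for $t\in[0,t_0]$. Lemmas 4.5(i) and 6.1(ii), applied along minimizing times, give
$$
\min_{t\in[0,t_0]}N(T(t)x_n)\to\infty . \tag{9}
$$
Fix $\rho_0=e^{t_0}\max\{1,2/t_0\}$ and an arbitrary $\ell>0$. Consider the states
$$
y_n(t,\theta)=\big(T(t)x_n,\ \rho_0e^{(1+i)\theta-t}\big),\qquad t\in[0,t_0],\ \theta\in[0,\ell].
$$
They lie in a ball of radius $R=R(\ell)$, and they are Lipschitz in $\theta$ with a constant $C_\ell\ge1$. Neither $R$ nor $C_\ell$ depends on $n$.

Let $\varepsilon>0$. Cover $(K+2\pi\mathbb Z)\cap[0,\ell]$ by finitely many relatively open intervals $I_j\subset[0,\ell]$ with $\sum_j\omega(|I_j|)<\varepsilon$. Since $\omega$ is subadditive, we may merge intervals and assume that their closures are disjoint. On the rest of $[0,\ell]$, we have $d\ge d_0>0$. By (9), we can fix $n$ with $\tanh(d_0N(T(t)x_n))\ge\frac12$ on $[0,t_0]$.

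Start at $y_n(0,0)$ and follow the flow while $\theta$ is outside the intervals $I_j$. Whenever $\theta$ is at the left end of some $I_j$, replace it by the right end, keeping $t$ fixed. By (8), all states along this chain have the form $y_n(t,\theta)$. Between jumps, as long as $t\le t_0$,
$$
\dot\theta\ge\tfrac12\rho_0e^{\theta-t_0}\ge e^\theta/t_0 .
$$
So the chain reaches $\theta=\ell$ within the time $t_0\int_0^\ell e^{-\theta}d\theta<t_0$.

By (1), $V$ does not increase between jumps. The jump across $I_j$ raises it by at most $L_R\,\omega(C_\ell|I_j|)\le L_RC_\ell\,\omega(|I_j|)$. Thus
$$
\alpha_1(\rho_0e^{\ell-t_0})\le\alpha_2\big(\sup_n\|x_n\|+\rho_0\big)+L_RC_\ell\,\varepsilon .
$$
Letting $\varepsilon\to0$ and then $\ell\to\infty$ gives a contradiction.

*Step 3: Proof of (ii).* A uniformly continuous function on a convex set has a concave modulus of continuity in $\mathcal K_\infty$.

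If $K$ is uncountable, it carries a nonatomic probability measure. Let $\omega$ be such a modulus for its distribution function. Then $H^\omega(K)\ge1$, and (i) applies.

If $K$ is countable, then $H^\omega(K)=0$ for every $\omega$. Step 2 uses the modulus of $V$ only on the ball of radius $R(\ell)$, so $\omega$ may be chosen after $\ell$. The same contradiction follows. ∎

**Corollary 6.3.** *Under the assumptions of Theorem 6.2, let $\alpha\in(0,1)$. There is an exponentially ISS smooth cascade with $m=2$ that has an ISS Lyapunov function which is $\alpha$-Hölder on bounded sets, but none which is Hölder on bounded sets with a larger exponent.*

*Proof.* Let $K$ be the symmetric Cantor set in $[0,2\pi]$ with contraction ratio $2^{-1/\alpha}$. Its $\alpha$-dimensional Hausdorff measure is positive and finite. ∎

**Remark 6.4 (Historical remarks).** Circle dynamics with a Cantor set of rest points are standard examples in the theory of strong chain recurrence. There, the Lebesgue measure of the Cantor set decides whether nonconstant Lipschitz Lyapunov functions exist [19, 20]. The angular equation in (8) and the staircase function $F$ adapt this idea. The factor $N(x)$ lets arbitrarily many gaps be crossed in bounded time, which turns the phenomenon into an obstruction for exponentially stable systems.

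## 7. Failure of the converse theorem for noncompact input maps

**Theorem 7.1.** *Let Assumption 4.1 hold, and let $\Phi_1$ be noncompact. Then there is an exponentially ISS smooth cascade with $m\le2$ that has no continuous ISS Lyapunov function.*

*Proof.* Define
$$
\mathcal C=\{T(2)x+\Phi_2u:\|x\|\le1,\ \|u\|\le1\},\qquad D=\bigcup_{R>0}R\,\mathcal C .
$$
The set $\mathcal C$ is bounded, convex and symmetric, and it is closed by Lemma 4.5(i). Every linear trajectory satisfies
$$
x(t)\in\max\{\|x(t-2)\|,\|u\|\}\cdot\mathcal C,\qquad t\ge2. \tag{10}
$$
The linear space $D$ consists of the values of linear trajectories at time $2$. By (10), it is invariant under $T$.

We distinguish two cases. In the first, we extend the mechanism of Section 3. In the second, we use $\Sigma_{\{0,2\pi\}}$.

**Case 1: $T(1)\xi\notin D$ for some $\xi\in X$.** By invariance, $T(t)\xi\notin D$ for all $t\in[0,1]$.

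*Step 1.1: The system.* Since $X$ is separable, we can write
$$
\mathcal C=\bigcap_{k\ge1}\{x:\langle x,e_k\rangle\le s_k\}
$$
with unit vectors $e_k$ and real numbers $s_k$. Let $\zeta:\mathbb R\to[0,1]$ be $C^\infty$, zero on $(-\infty,0]$, positive on $(0,\infty)$, and equal to $1$ on $[1,\infty)$. The function
$$
q(x)=\sum_{k\ge1}2^{-k}\zeta(\langle x,e_k\rangle-s_k)
$$
is $C^\infty$ and weakly sequentially continuous, and its zero set is $\mathcal C$.

By Lemma 4.5(iv), there are an interval $I\subset(0,1]$ and inputs $u_n\rightharpoonup^*0$ with $\|\Phi_tu_n\|\ge1$ for $t\in I$. Put $c=3/|I|$ and consider on $X\times\mathbb R$ the system
$$
\dot x=Ax+Bu,\qquad\dot z=-z+c\,\zeta(z-1)\tanh\big(q(x/z)N(x)\big)\,z, \tag{11}
$$
where the last term is zero for $z\le1$. This is a forward complete smooth cascade.

*Step 1.2: Exponential ISS.* On $[0,2]$, we have $|z(t)|\le e^{2c}|z(0)|$. For $t\ge2$, let
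$$
\mu(t)=\big(M\|x(0)\|+e^{2c}|z(0)|\big)e^{-\nu(t-2)}+(h+1)\|u\| .
$$
By (10), $x(t)\in\mu(t)\mathcal C$. If $|z(t)|>\mu(t)$, then either $z(t)\le1$ or $x(t)/z(t)\in\mathcal C$. In both cases, $\dot z(t)=-z(t)$. Since $\dot\mu\ge-\mu$ and $|z(2)|\le\mu(2)$, we obtain $|z(t)|\le\mu(t)$ for all $t\ge2$. So (11) is exponentially ISS.

*Step 1.3: Application of Lemma 2.3.* Let $\Omega=D\times[2e^2,\infty)$ and $r=\sup_n\|u_n\|$. Fix $(x,z)\in\Omega$ and $\varepsilon>0$. Let $(x_n(\cdot),z_n(\cdot))$ be the trajectory from $(x+\varepsilon\xi,z)$ with input $u_n$. Then $2\le z_n(t)\le e^{2c}z$ on $[0,2]$.

For $t\in I$, we have
$$
x_n(t)\rightharpoonup T(t)x+\varepsilon T(t)\xi\notin D .
$$
Hence no weak cluster point of $x_n(t)/z_n(t)$ lies in $\mathcal C$, and $\liminf_nq(x_n(t)/z_n(t))>0$. Moreover, $N(x_n(t))\to\infty$ by Lemma 6.1(ii). So the hyperbolic tangent in (11) tends to $1$ pointwise on $I$, and
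$$
\liminf_{n\to\infty}\ln\frac{z_n(2)}z\ge-2+c|I|=1 .
$$
For large $n$, we have $z_n(2)\ge2z$, and $x_n(2)\in D$ holds by the definition of $D$. Since $\varepsilon$ is arbitrary, Lemma 2.3 applies.

**Case 2: $T(1)X\subset D$.**

*Step 2.1: Oscillations that disappear in finite time.* We claim that there are $\xi_j\rightharpoonup0$, $v_j\rightharpoonup^*0$ and $t_*\in(0,1]$ such that the linear trajectories $\xi_j(t)=T(t)\xi_j+\Phi_tv_j$ satisfy
$$
\xi_j(2)=0,\qquad\inf_j\|\xi_j(t_*)\|>0. \tag{12}
$$

The closed, convex and symmetric sets $\{x:T(1)x\in R\,\mathcal C\}$, $R\in\mathbb N$, cover $X$. By Baire's theorem, $T(1)$ maps the closed unit ball into $R_0\mathcal C$ for some $R_0>0$. Using (3), fix $s\in(0,1)$ with $R_0\|\Phi_s\|\le\frac14$.

Lemma 4.5(iv) and normalization give inputs $w_j\rightharpoonup^*0$ with $\|\Phi_sw_j\|=1$. Write
$$
T(1)\Phi_sw_j=T(2)\xi_j+\Phi_2w_j',\qquad\|\xi_j\|,\|w_j'\|\le R_0 .
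$$
Pass to a subsequence along which $\xi_j$ converges weakly and $w_j'$ converges weak*. The left-hand side tends weakly to zero, so the identity is preserved when we subtract the limits. We may therefore assume that $\xi_j\rightharpoonup0$, $w_j'\rightharpoonup^*0$ and $\|w_j'\|\le2R_0$.

Let $\tilde w_j$ equal $w_j(\cdot-1+s)$ on $[1-s,1)$ and zero elsewhere. Put $v_j=w_j'-\tilde w_j$. Since $\Phi_2\tilde w_j=T(1)\Phi_sw_j$, we have $\xi_j(2)=0$. Furthermore,
$$
\xi_j(1)=T(s)\xi_j(1-s)+\Phi_sw_j'(1-s+\cdot)-\Phi_sw_j ,
$$
and consequently
$$
\|\xi_j(1)\|+M\|\xi_j(1-s)\|\ge1-2R_0\|\Phi_s\|\ge\tfrac12 .
$$
Along a subsequence, (12) holds with $t_*=1$ or with $t_*=1-s$. This proves the claim.

Now apply Lemma 4.5(iii) and (iv) at $t_*$, and rescale. We obtain one interval $I\subset(0,1]$ and inputs $u_n\rightharpoonup^*0$ such that
$$
\|\xi_j(t)\|\ge1,\qquad\|\Phi_tu_n\|\ge1\qquad\text{for all }j,n\text{ and all }t\in I .
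$$

*Step 2.2: Application of Lemma 2.3.* Consider $\Sigma_K$ with $K=\{0,2\pi\}$, which is exponentially ISS. Let
$$
\Omega=\{(x,\rho):x\in X,\ \rho\in\mathbb R,\ \rho\ge5\pi e^2/|I|\},\qquad r=\sup_n\|u_n\|+\sup_j\|v_j\| .
$$
Fix $(x,\rho)\in\Omega$ and $\varepsilon\in(0,1)$. By Lemma 6.1(i), $N_1(T(t)x+\Phi_tu_n)\to\infty$ for every $t\in I$. We can thus fix $n$ such that, with $\bar x(t)=T(t)x+\Phi_tu_n$, the set
$$
J=\{t\in I:\varepsilon^2N_1(\bar x(t))\ge1\}
$$
has measure at least $|I|/2$.

Start from $(x+\varepsilon\xi_j,\rho e^{i\varepsilon})$ and apply the input $u_n+\varepsilon v_j$. The first component of the trajectory is $\bar x(t)+\varepsilon\xi_j(t)$. By Lemma 6.1(ii),
$$
N\big(\bar x(t)+\varepsilon\xi_j(t)\big)\to\infty\quad\text{as }j\to\infty,\qquad t\in J .
$$
The angle $\theta_j$ of the second component is nondecreasing and takes values in $[\varepsilon,2\pi)$. On $[0,2]$, the modulus of this component is at least $\rho e^{-2}\ge5\pi/|I|>1$.

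We show that $\theta_j(2)\to2\pi$. Otherwise, along a subsequence, $d(\theta_j(t))$ is bounded away from zero on $[0,2]$. Then (8) and Fatou's lemma give
$$
\liminf_j\big(\theta_j(2)-\varepsilon\big)\ge\frac{5\pi}{|I|}\,|J|>2\pi ,
$$
which is impossible.

By (8) and (12), the states at time $2$ converge in norm to
$$
\big(\bar x(2),\ \rho\,e^{2\pi-\varepsilon-2}\big)\in\Omega ,
$$
and $e^{2\pi-\varepsilon-2}>2$. The initial states lie within the distance $\varepsilon(\sup_j\|\xi_j\|+\rho)$ of $(x,\rho)$, and the inputs have norm at most $r$. Since $\varepsilon$ is arbitrary, Lemma 2.3 applies. ∎

**Remark 7.2.** Dropping coercivity, as in [22], does not help for the systems of Proposition 3.1 and Theorem 7.1. Suppose that $V\ge0$ is continuous and that
$$
\|y\|\ge\chi(\|u\|)\ \Rightarrow\ \dot V_u(y)\le-\psi(\|y\|)
$$
with $\chi,\psi\in\mathcal K$. All trajectories used to verify Lemma 2.3 have duration $2$ and satisfy $|z(t)|\ge e^{-2}|z|$. Start the proof of that lemma at a point with $|z|\ge e^2\max\{1,\chi(r)\}$. Then $V(y_k)\le V(y_{k-1})+2^{-k}-2\psi(1)$ for all $k$, which contradicts $V\ge0$.

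## 8. Discussion and conclusion

The regularity hypothesis in the converse theorem of Bachmann and Mironchenko cannot be removed. Nor can it be replaced by local Lipschitz continuity of the flow in the initial state and the input. Theorem 7.1 separates ISS from the existence of a continuous ISS Lyapunov function. Corollary 6.3 separates continuous ISS Lyapunov functions from those that are Lipschitz on bounded sets. For semilinear extensions in separable Hilbert spaces, compactness of the input map is exactly what closes the first gap, and compactness of the semigroup is exactly what closes both.

Our necessity proofs add one or two scalar states to the linear system. We do not know whether the same criteria are necessary when only $m=0$ is allowed. The proofs also use weak compactness and orthogonal projections, and the corresponding classification in general Banach spaces remains open.
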